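# Sharp Guarantees for Backward-view Reanalyze: From a Single Search to the Entire Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

ReZero accelerates MuZero-style algorithms by searching a stored trajectory backwards and reusing each root value in the preceding search. Its convergence theorem treats one search and assumes that the reused value concentrates like a sample mean. We prove the sharp form of this theorem and then remove that assumption. For an ordinary sub-optimal action, we halve the leading term of the visit bound and find the exact worst-case second term. For a reused action with gap $\Delta$, we reduce the bound from order $\Delta^{-4}$ to order $\Delta^{-2}\log^2(1/\Delta)$, with the exact constant. The resulting gap-free regret falls from $n^{3/4}$ to the tight rate $\sqrt n\log n$. We then analyze the values that the algorithm actually passes along a trajectory of length $k$. Without discounting, order $k^2$ simulations per state are sufficient and, in the worst case, necessary for a fixed accuracy. A small change in the reused value lowers this budget to $O(\log k)$.

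## 1 Introduction

Monte Carlo Tree Search (MCTS) is the policy improvement step of AlphaZero (Silver et al., 2018) and MuZero (Schrittwieser et al., 2020). These algorithms train a policy to imitate the visit distribution of a search. Searching old data again with the current model, known as *reanalyze* (Schrittwieser et al., 2021), gives better targets but is expensive.

ReZero (Xuan et al., 2024) lowers this cost by processing each trajectory in reverse. The root value found at one state becomes the fixed score of the stored action at the previous state, so the sub-tree below that action is never searched. Theorem 1 of that paper shows that the fraction of visits given to sub-optimal actions still tends to zero.

That theorem leaves three questions open. It has no matching lower bounds. It does not decide whether reuse concentrates the visits better than AlphaZero does, which its authors raise as future work. It also treats the reused value as a well-concentrated sample mean, although this value comes from a search that itself relied on a reused value.

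In this paper, we answer all three questions. Our contributions are as follows:

- We improve the three inequalities of the ReZero theorem under its own hypotheses and prove matching lower bounds (Theorems 1 and 2).
- We extend the guarantee to entire trajectories with no assumption on the reused values. One of these bounds holds for any search procedure inside the sub-trees (Theorem 3).
- We show that the original recursion has a sharp budget threshold of order $k^2$, and we give a variant that needs only $O(\log k)$ (Proposition 1 and Theorem 4). We also show that reuse can replace a doubly exponential budget by a quadratic one (Proposition 2).

## 2 Related Work

### 2.1 MCTS Analysis

Kocsis and Szepesvári (2006) modeled a search node as a non-stationary bandit with exponential concentration. Shah et al. (2022) explained why this concentration does not propagate up the tree, and proved convergence for a polynomial bonus. Recent work extends that approach to partially observable problems and search graphs (Kong and Indelman, 2026; Tran et al., 2026). These results concern other selection rules and have no reused arm.

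AlphaZero's rule descends from Rosin (2011). Grill et al. (2020) related its visit distribution to a regularized policy, and their formula already suggests the leading term $P_i\sqrt n/\Delta_i$ below. Orseau and Munos (2024), building on Coquelin and Munos (2007), proved a doubly exponential lower bound for this rule on a chain. The AlphaZero half of our Proposition 2 is their argument with rescaled rewards. For the rule with reuse, the only earlier guarantee we know is that of Xuan et al. (2024).

### 2.2 Value Reuse

Prior knowledge of arm means can yield bounded regret for suitably designed bandit algorithms (Bubeck et al., 2013; Lattimore and Munos, 2014). Our subject is the specific rule used in ReZero.

Backward value propagation along an episode appears in Lee et al. (2019). Hu et al. (2021) take a maximum between the propagated return and a value estimate, and the upgoing return of Vinyals et al. (2019) is similar. Coulom (2006) studies tree backups that lie between the mean and the maximum. Section 4.3 borrows these ideas; our contribution there is the guarantee for backward-view search.

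## 3 Preliminaries

### 3.1 Bandit-view Tree Search

A root node is a bandit with $K$ arms of values $\mu_i$. Arm 1 is optimal and $\Delta_i=\mu_1-\mu_i$. Let $\hat\mu_{is}$ be the mean of the first $s$ returns of arm $i$. An unvisited arm has a deterministic default value $\hat\mu_{i0}$, and we set $d=(\mu_1-\hat\mu_{10})_+$. The prior score $P_i>0$ includes the exploration constant. Write $T_i(t)$ for the number of selections of arm $i$ in the first $t$ rounds.

One arm $l$ has a reused value $y$. Round $t$ selects an arm with the largest index

$$
I_i(t)=\begin{cases}\hat\mu_{i,T_i(t-1)}+P_i\dfrac{\sqrt{t-1}}{1+T_i(t-1)},& i\ne l,\\[2mm] y,& i=l,\end{cases}\tag{1}
$$

with ties broken arbitrarily. A round that selects $l$ returns $y$. With no reused arm, (1) is AlphaZero's rule. The regret is $R_n=\sum_i\Delta_iT_i(n)$.

The drift condition has an upper and a lower half. For a constant $C>0$, all $s\ge1$ and all $\varepsilon>0$,

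$$
\mathbb P(\hat\mu_{is}-\mu_i\ge\varepsilon)\le e^{-s\varepsilon^2/C^2},\tag{U}
$$

$$
\mathbb P(\hat\mu_{is}-\mu_i\le-\varepsilon)\le e^{-s\varepsilon^2/C^2}.\tag{L}
$$

No independence is assumed.

### 3.2 ReZero

Xuan et al. (2024) assume (U) and (L) and take $y$ to be a mean of $n$ samples. Thus, for each sign,

$$
\mathbb P\big(\pm(y-\mu_l)\ge\varepsilon\big)\le e^{-n\varepsilon^2/C^2}.\tag{Y}
$$

For a sub-optimal arm $i\ne l$ and $\varepsilon\in(0,\Delta_i)$, their theorem states

$$
\mathbb E[T_i(n)]\le\frac{2P_i\sqrt{n-1}}{\Delta_i-\varepsilon}+\frac{C^2}{(\Delta_i-\varepsilon)^2}+
\begin{cases}2+ne^{-n\varepsilon^2/C^2},&l=1,\\ 3+2C^6/(\varepsilon^4P_1^2),&l\text{ sub-optimal}.\end{cases}\tag{2}
$$

For a sub-optimal reused arm and $\varepsilon\in(0,\Delta_l)$, it states

$$
\mathbb E[T_l(n)]\le1+\frac{2C^6}{\varepsilon^4P_1^2}+ne^{-n(\Delta_l-\varepsilon)^2/C^2}.\tag{3}
$$

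Their constants assume $d\le P_1$, whereas we keep $d$ explicit. At $\Delta_l=n^{-1/4}$, the right side of (3) is at least of order $n$. It therefore gives no gap-free regret bound below order $n^{3/4}$.

## 4 Method

Section 4.1 gives the sharp theorem for a single search. Section 4.2 follows the reused values along a trajectory. Section 4.3 changes these values to stop their errors from accumulating. The proofs are in Appendix A.

### 4.1 Single-search Analysis

Two observations drive the improvement. First, an ordinary arm can receive more than $s$ visits only if it wins a round while its count equals $s$. Second, the rounds in which the index of the optimal arm falls a fixed margin below its value all lie in an initial time interval, whose length can be bounded directly.

**Theorem 1.** Let $n\ge2$. Assume (U) for the arms $i\ne l$, and (L) for arm 1 if $l\ne1$.

**(a)** If $l\ne1$, put $\eta=(2C^2\log n+d^2)/(2P_1)$. If $l=1$, let $\eta\ge0$ satisfy $\mathbb P(y<\mu_1-\eta/\sqrt n)\le1/n$; under (Y), one may take $\eta=C\sqrt{\log n}$. Every sub-optimal arm $i\ne l$ satisfies

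$$
\mathbb E[T_i(n)]\le\frac{P_i\sqrt n}{\Delta_i}+\frac{\sqrt\pi}{2}\,\frac{C\sqrt{P_i}\,n^{1/4}}{\Delta_i^{3/2}}+\frac{12(C+P_i+\eta)^2}{\Delta_i^2}+2.\tag{4}
$$

**(b)** Let $l$ be sub-optimal and $\varepsilon\in(0,\Delta_l)$. Put $\lambda=\log(1+C^2/\varepsilon^2)$ and $\omega=\lambda+\sqrt{2\lambda}+3$. Then

$$
\mathbb E[T_l(n)]\le1+\frac{d^2}{P_1^2}+\frac1{P_1^2}\left(\frac{C^2\omega}{4\varepsilon}+C\sqrt\omega\right)^2+n\,\mathbb P(y>\mu_1-\varepsilon).\tag{5}
$$

Under (Y), as $\Delta_l\to0$ with $C,P_1,d$ fixed,

$$
\sup_n\mathbb E[T_l(n)]\le(1+o(1))\,\Gamma(\Delta_l),\qquad \Gamma(\Delta)=\frac{C^4\log^2(C/\Delta)}{4P_1^2\Delta^2}.\tag{6}
$$

**(c)** Under (Y), if all gaps are at most 1, then $\mathbb E[R_n]=O(\sqrt n\log n)$. The implied constant depends only on $K$, $C$, $d$ and the priors.

The next theorem shows that each part is sharp for rule (1).

**Theorem 2.** Consider instances satisfying (U), (L) and (Y).

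**(a)** On every fixed instance, $\mathbb E[T_i(n)]/\sqrt n\to P_i/\Delta_i$ for each sub-optimal $i\ne l$. The same holds with no reused arm. Moreover, for any priors, any values with a unique maximum, and any sub-optimal $i\ne l$, there is an instance on which $\mathbb E[T_i(n)]$ is at least the first two terms of (4) minus $O(1)$.

**(b)** As $\Delta\to0$, the supremum of $\sup_n\mathbb E[T_l(n)]$ over two-armed instances with $\Delta_l=\Delta$ and $d=0$ is $(1+o(1))\Gamma(\Delta)$. If returns must lie in $[0,1]$, it is still at least $(1/4-o(1))\Gamma(\Delta)$.

**(c)** The worst-case expected regret is $\Omega(\sqrt n\log n)$, even with two arms, returns in $[0,1]$ and $y=\mu_l$.

Part (a) settles the comparison with AlphaZero to leading order. AlphaZero makes about $\sqrt n\sum_{i:\Delta_i>0}P_i/\Delta_i$ sub-optimal visits. Reusing a sub-optimal arm deletes exactly its term from this sum. Reusing the optimal arm leaves the sum unchanged.

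### 4.2 Entire-trajectory Analysis

Consider stored states $h=0,\dots,k$, where $k\ge1$. Each is a bandit with at most $K$ arms and is searched for $n$ rounds. A superscript $h$ marks its quantities, and $V^h=\max_i\mu_i^h$. Arm values, default values and the returns of non-stored arms lie in $[0,1]$.

For $h<k$, the stored arm $l_h$ gives reward $r^h$ and leads to state $h+1$. Thus $\mu_{l_h}^h=r^h+\gamma V^{h+1}$, where $\gamma\in(0,1]$. State $k$ is searched without reuse. A terminal state is represented by one arm that returns zero.

Let $T_i^h$ be the final counts. Let $Q_i^h$ be the final sample means, with $Q_{l_h}^h=y^h$. ReZero computes

$$
\bar m^h=\frac1n\sum_iT_i^hQ_i^h,\qquad m^h=\bar m^h,\qquad y^{h-1}=r^{h-1}+\gamma m^h.\tag{7}
$$

We measure the policy target at state 0 by its average gap $\rho=\frac1n\sum_iT_i^0\Delta_i^0$. Applying the results to suffixes covers the other states $h<k$. Define

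$$
\Pi_h=\sum_{i\text{ non-stored}}P_i^h,\qquad H=\sum_{h=0}^k\gamma^h,\qquad\Lambda=\sum_{h=0}^k\gamma^h\Pi_h,\qquad G=\sum_{h<k}\gamma^hr^h+\gamma^km^k.
$$

If state $k$ is terminal, $G$ is the return of the stored trajectory.

Let $j$ be the first state whose stored arm is sub-optimal, with $j=k$ if there is none. Choose an optimal arm at state $j$, call it the *anchor*, and write $P_*$ for its prior. For $\delta\in(0,1)$, put

$$
\beta=C\sqrt{\frac{K\log(2K(k+1)n/\delta)}n},\qquad\eta_*=\frac{C^2\log(2n/\delta)+1}{2P_*}.
$$

To allow for an optimistic value network, fix $\zeta\ge0$ and let $(\mathrm U_\zeta)$ denote (U) with $\mu_i+\zeta$ in place of $\mu_i$.

**Theorem 3.** Assume $(\mathrm U_\zeta)$ for all non-stored arms, and compute the reused values by (7).

**(a)** With probability at least $1-\delta$,

$$
\rho\le V^0-G+\frac\Lambda{\sqrt n}+\frac{KH}n+\beta\sqrt H+\zeta.\tag{8}
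$$

**(b)** If the anchor also satisfies (L), then with probability at least $1-\delta$,

$$
\rho\le\frac{\Lambda+2\eta_*}{\sqrt n}+\frac{KH+1}n+\beta\sqrt H+\zeta.\tag{9}
$$

**(c)** Under the assumptions of (b) with $\zeta=0$, Theorem 1(a) and inequality (5) apply at state 0. If $l_0$ is optimal, one may take $\eta=\Lambda+2\eta_*+(KH+1)/\sqrt n$, with $\delta=1/n$. For every $x>0$,

$$
\mathbb P(y^0>\mu^0_{l_0}+x)\le K(k+1)\,n\,e^{-nx^2/(C^2KH)}.
$$

Hence both leading terms of (4) remain valid without (Y). The expected count of a sub-optimal stored arm also remains bounded in $n$.

Part (a) does not require the sub-tree searches to converge. Suppose that the $\mu_i^h$ are the optimal action values of a Markov decision process. Let each simulation follow any adaptive policy in this process for a bounded number of steps, then call an evaluator that exceeds the optimal value by at most $\zeta$. By the Bellman inequality, its return has conditional mean at most $\mu_i^h+\zeta$. Set returns that are never requested equal to $\mu_i^h$. The Azuma–Hoeffding inequality then gives $(\mathrm U_\zeta)$ with $C^2=1/2$. In this setting, (8) needs no drift assumption.

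### 4.3 Monotone Backward-view Reanalyze

The term $\Lambda/\sqrt n$ arises because each root mean includes the cost of exploration, which is then passed to all earlier states. To prevent this, we keep the search unchanged and replace $m^h=\bar m^h$ in (7) by

$$
m^h=\max\Big(\{y^h\}\cup\{Q_i^h:T_i^h\ge n/(2K)\}\Big),\tag{10}
$$

omitting $y^h$ at $h=k$. The count threshold keeps poorly sampled arms out of the maximum.

**Theorem 4.** Use (10), and put $\alpha=\max_h\Pi_h/\sqrt n+K/n$. Under the assumptions of Theorem 3(a), with probability at least $1-\delta$,

$$
\rho\le V^0-G+\alpha+2\beta+\zeta.
$$

Under the assumptions of Theorem 3(b), with probability at least $1-\delta$,

$$
\rho\le3\alpha+\frac{4\eta_*}{\sqrt n}+\frac2n+2\beta+\zeta.
$$

The trajectory length now enters the error terms only through the logarithm in $\beta$. Fix $K$, $C$, $\delta$, the priors and an accuracy above $\zeta$, and let $\gamma=1$. Inequality (9) gives a sufficient budget of $O(k^2)$, while Theorem 4 gives $O(\log k)$.

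## 5 Toy Cases

We study two deterministic examples with $\gamma=1$. Each state $h<k$ has a stored action, *continue*, and a terminating action, *exit*. State $k$ is terminal, and $r^h=0$ for $h<k-1$. All priors equal a fixed $p>0$, default values are zero, and ties favor exit. In both examples the stored trajectory is optimal.

### 5.1 Effect of Trajectory Length

**Proposition 1.** Let every exit return 0, and let $r^{k-1}=\Delta\in(0,1]$. Let $T$ be the exit count at state 0, with $n\ge2$. Under (7):

- if $k(p\sqrt{n-1}-1)>\Delta n$, then $T\ge n-1$;
- if $\Delta\sqrt n>kp$, then $T\le pn/(\Delta\sqrt n-kp)$.

Under (10), $T\le p\sqrt n/\Delta$ for every $k$.

Fix $\Delta$ and $\theta>0$, and let $k\to\infty$ with $n\sim\theta(pk/\Delta)^2$. Under (7), the share of the wrong action tends to 1 if $\theta<1$ and to 0 if $\theta>1$. A quadratic budget is therefore necessary.

For $\theta<1$ we have $\rho\to\Delta$, while the right side of (8), with $\zeta=0$, tends to $\Delta/\sqrt\theta$. Letting $\theta\uparrow1$ shows that the coefficient of $\Lambda/\sqrt n$ cannot be reduced.

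### 5.2 Effect of Backward-view Reanalyze

For comparison, let AlphaZero's search apply (1) without reuse at every node, running each simulation from state 0 to termination.

**Proposition 2.** Let the exit at state $h$ return $x_h=(k-h)/(2k)$, and let $r^{k-1}=1$. Put $q=\lceil2\log_2(2pk)\rceil+2$. Suppose that $k$ is sufficiently large and

$$
(8pk)^2\le n\le2^{2^{k-q}}.
$$

At state 0, AlphaZero gives the optimal action at most $2pk\sqrt n$ visits. ReZero gives it at least $n-4p\sqrt n$ visits.

A good stored trajectory can thus yield a correct target at a quadratic budget, where a fresh search needs a doubly exponential one.

## 6 Conclusion and Limitation

We have determined the sharp visit bounds for ReZero's selection rule and extended them to the values that the algorithm itself produces. These values lose accuracy along the trajectory at a rate that we identify exactly in the worst case. The monotone variant prevents this accumulation.

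Like the original theorem, our analysis uses a fixed exploration constant and omits value normalization and dynamics error. The trajectory results assume deterministic stored transitions. Theorem 3(b), Theorem 3(c) and the second bound of Theorem 4 still assume (L) for one arm. Our lower bounds concern the stated selection rules rather than all algorithms, and we have not tested (10) experimentally.

## Appendix A: Proof Materials

We begin with three lemmas. The *winning index* of a round is the largest index in (1).

**Lemma A.** Let $i\ne l$. Suppose that $\hat\mu_{i0}\ge\mu_i-d$ and $\hat\mu_{is}\ge\mu_i-b/\sqrt s$ for $1\le s\le n$. Then, for $2\le t\le n$,

$$
I_i(t)\ge\mu_i-\frac{b^2+d^2}{2P_i\sqrt{t-1}}.
$$

*Proof.* Put $x=P_i\sqrt{t-1}$ and $s=T_i(t-1)$. If $s\ge1$, then $\mu_i-I_i(t)\le b/\sqrt s-x/(2s)\le b^2/(2x)$. If $s=0$, then $\mu_i-I_i(t)\le d-x\le d^2/(4x)$. ∎

**Lemma B.** For $a,g>0$, let $f(s)=\exp\big(-s(g-a/s)_+^2/C^2\big)$. Then

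$$
\sum_{s\ge1}f(s)\le\frac ag+\frac{\sqrt\pi}2\frac{C\sqrt a}{g^{3/2}}+\frac{C^2}{g^2}.
$$

*Proof.* Let $Z\ge0$ satisfy $\mathbb P(Z\ge z)=e^{-z^2}$, so that $\mathbb EZ=\sqrt\pi/2$ and $\mathbb EZ^2=1$. Let $S>0$ solve $gS=a+CZ\sqrt S$. Since $(gs-a)/\sqrt s$ increases in $s$, we have $\mathbb P(S\ge s)=f(s)$. The sum is therefore at most $\mathbb ES$.

The quadratic formula gives $\sqrt S\le\sqrt{a/g}+CZ/g$. Hence $S\le a/g+CZ\sqrt a/g^{3/2}+C^2Z^2/g^2$. Take expectations. ∎

**Lemma C.** Let the returns and default values of the non-reused arms lie in $[0,1]$. Suppose that the winning index in round $t$ is at least $v-e_t$, where $e_1\ge\dots\ge e_n\ge0$. Write $T_i$ and $Q_i$ for the final counts and means, with $Q_l=y$. Every set $B$ of arms satisfies

$$
\sum_{i\in B}T_i(v-Q_i)\le\sqrt n\sum_{i\ne l}P_i+K+\sum_{t=1}^ne_t.
$$

*Proof.* Unvisited arms contribute zero. Let $t_i$ be the last round selecting arm $i$. For $i\ne l$, put $s=T_i-1$. Rule (1) gives

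$$
T_i(v-\hat\mu_{is})\le P_i\sqrt n+T_ie_{t_i}.
$$

If $X$ is the last return of this arm, then $T_iQ_i=T_i\hat\mu_{is}+X-\hat\mu_{is}\ge T_i\hat\mu_{is}-1$. For the reused arm, $T_l(v-y)\le T_le_{t_l}$. Finally, $T_ie_{t_i}$ is at most the sum of $e_t$ over the rounds selecting $i$. Sum over $B$. ∎

### Proof for Theorem 1

**(a)** Let $\mathcal E$ be the event that the winning index is at least $\mu_1-\eta/\sqrt{t-1}$ for all $2\le t\le n$. Then $\mathbb P(\mathcal E^c)\le1/n$. For $l=1$, this follows from the definition of $\eta$. For $l\ne1$, use Lemma A with $b^2=2C^2\log n$ and a union bound in (L).

Write $P=P_i$, $\Delta=\Delta_i$ and $D=(C+P+\eta)/\Delta$. If $n\le4D^2$, then (4) follows from $T_i(n)\le n$. Otherwise put

$$
a=P\sqrt n,\qquad\theta=\frac\eta{\Delta\sqrt n},\qquad g=\Delta(1-\theta).
$$

Both $\theta$ and $P/(\Delta\sqrt n)$ are at most $1/2$.

Let $s\ge\lceil4D^2\rceil$. On $\mathcal E\cap\{T_i(n)>s\}$, arm $i$ wins a round $t$ while its count is $s$. With $u=\sqrt{t-1}\in[\sqrt s,\sqrt n]$, this gives

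$$
\hat\mu_{is}-\mu_i\ge\Delta-\frac{Pu}s-\frac\eta u.
$$

The right side is concave in $u$. At $u=\sqrt s$ it is at least $\Delta/2$, and at $u=\sqrt n$ it equals $g-a/s$. Thus $\hat\mu_{is}-\mu_i\ge\min\{\Delta/2,\,g-a/s\}$. By (U),

$$
\mathbb P(\mathcal E,\ T_i(n)>s)\le e^{-s\Delta^2/(4C^2)}+f(s).
$$

Sum over $s$, add $n\mathbb P(\mathcal E^c)\le1$, and apply Lemma B:

$$
\mathbb E[T_i(n)]\le2+4D^2+\frac{4C^2}{\Delta^2}+\frac ag+\frac{\sqrt\pi}2\frac{C\sqrt a}{g^{3/2}}+\frac{C^2}{g^2}.
$$

On $[0,1/2]$, convexity gives $(1-\theta)^{-1}\le1+2\theta$ and $(1-\theta)^{-3/2}\le1+4\theta$. Replacing $g$ by $\Delta$ in the two terms containing $a$ therefore costs at most

$$
\frac{2P\eta}{\Delta^2}+\frac{4C\eta}{\Delta^2}\sqrt{\frac P{\Delta\sqrt n}}\le\frac{2P\eta+3C\eta}{\Delta^2}.
$$

Also $C^2/g^2\le4C^2/\Delta^2$. Since $8C^2+2P\eta+3C\eta\le8(C+P+\eta)^2$, we obtain (4).

**(b)** Define

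$$
M=\sup_{s\ge0}\,(1+s)(\mu_1-\varepsilon-\hat\mu_{1s})_+.
$$

If $y\le\mu_1-\varepsilon$ and round $t$ selects $l$, then $I_1(t)\le\mu_1-\varepsilon$. This implies $P_1\sqrt{t-1}\le M$. Consequently,

$$
\mathbb E[T_l(n)]\le1+\mathbb E[M^2]/P_1^2+n\,\mathbb P(y>\mu_1-\varepsilon).
$$

Put $A=C^2/\varepsilon^2$ and $Z_s=\sqrt s(\mu_1-\hat\mu_{1s})_+/C$. A term of $M$ with $s\ge1$ is positive only if $Z_s^2>s/A$. In that case it equals

$$
(CZ_s\sqrt s-\varepsilon s)+(CZ_s/\sqrt s-\varepsilon)\le\frac{C^2Z_s^2}{4\varepsilon}+CZ_s.
$$

Let $W$ be the supremum of $Z_s^2$ over these $s$, or zero if there are none. Then $M\le\max\{d,\ C^2W/(4\varepsilon)+C\sqrt W\}$. For $w\ge0$, condition (L) and comparison with an integral give

$$
\mathbb P(W>w)\le\sum_{s\ge1}e^{-\max\{w,\,s/A\}}\le A(1+w)e^{-w}.
$$

Let $w_0=\lambda+\sqrt{2\lambda}$. We have $A\le e^\lambda$ and $1+w_0\le e^{\sqrt{2\lambda}}$. Since $1+w_0+x\le(1+w_0)(1+x)$, it follows that $\mathbb P(W>w_0+x)\le(1+x)e^{-x}$ for $x\ge0$.

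Thus $\mathbb E(W-w_0)_+^2\le6$, which gives $\|W\|_2\le\omega$ and $\|\sqrt W\|_2\le\sqrt\omega$. Minkowski's inequality proves (5).

For (6), choose $\varepsilon=\Delta_l\big(1-1/\sqrt{\log(C/\Delta_l)}\big)$. Then $\varepsilon\sim\Delta_l$ and $\omega\sim2\log(C/\Delta_l)$. By (Y), the last term of (5) is, for every $n$, at most

$$
\frac{C^2}{(\Delta_l-\varepsilon)^2}=\frac{C^2\log(C/\Delta_l)}{\Delta_l^2}=o(\Gamma(\Delta_l)).
$$

**(c)** Arms with $\Delta_i\le(\log n)/\sqrt n$ contribute at most $\sqrt n\log n$ in total. For each remaining arm, multiply (4), or (5) with $\varepsilon=\Delta_l/2$, by its gap. Here $\eta$ and $\omega$ are $O(\log n)$, so each product is

$$
O\big(\sqrt n+n^{1/4}\Delta_i^{-1/2}+\Delta_i^{-1}\log^2n\big)=O(\sqrt n\log n).\qquad∎
$$

### Proof for Theorem 2

**(a)** The upper limit follows from (4). The proof of (4) for $l\ne1$ also applies with no reused arm.

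For the lower limit, put $b^2=2C^2\log n$. With probability $1-o(1)$, we have $|\hat\mu_{js}-\mu_j|\le b/\sqrt s$ for all $j\ne l$ and $1\le s\le n$, and also $y\le\mu_1+b/\sqrt n$. Work on this event and fix $\theta\in(0,1)$.

Some arm wins at least $\theta n/K$ of the last $\lceil\theta n\rceil$ rounds. In its last winning round $t$, its index is at most $\mu_1+o(1)$. For large $n$ this forces $s=T_i(t-1)\ge1$, and

$$
P_i\sqrt{t-1}\le(1+s)(\Delta_i+o(1))+2b\sqrt s.
$$

Either $s>P_i\sqrt n/\Delta_i$, or $b\sqrt s=o(\sqrt n)$. In both cases $s\ge(1-o(1))P_i\sqrt{(1-\theta)n}/\Delta_i$. Take expectations, let $n\to\infty$, and then let $\theta\to0$.

For the second claim, take $Z$ from Lemma B and set $\hat\mu_{is}=\mu_i+CZ/\sqrt s$ for $s\ge1$. Let all other returns, all default values and $y$ equal the corresponding arm values. Conditions (U), (L) and (Y) hold.

The winning index is always at least $\mu_1$. Hence the arms other than $1$ and $i$ receive at most $\kappa\sqrt n$ visits in total, where $\kappa=\sum_{j\ne1}P_j/\Delta_j$.

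Put $z=T_i(n)+1$, and suppose that $z\le n/4$. For large $n$ we have $T_1(n)\ge n/2$. In the last round $t$ selecting arm 1, its index is at most $\mu_1+2P_1/\sqrt n$, so arm $i$ has already been visited. Moreover,

$$
\sqrt{t-1}\ge\frac{T_1(n)-1}{\sqrt n}\ge\sqrt n-\kappa-\frac z{\sqrt n}.
$$

The inequality $I_i(t)\le I_1(t)$ therefore yields $gz\ge a+CZ\sqrt z$, where

$$
a=P_i(\sqrt n-\kappa),\qquad g=\Delta_i+(2P_1+P_i)/\sqrt n.
$$

In particular $\sqrt z\ge\sqrt{a/g}$. Including the case $z>n/4$, we obtain

$$
z\ge\min\big\{n/4,\ a/g+CZ\sqrt a/g^{3/2}\big\}.
$$

The truncation at $n/4$ changes the expectation by $o(1)$. Replacing $(a,g)$ by $(P_i\sqrt n,\Delta_i)$ changes it by $O(1)$.

**(b)** The upper bound is (6). For the lower bound, take $l=2$, $\mu_1=\hat\mu_{10}=1/2$ and $y=\mu_2=1/2-\Delta$. Fix $\theta\in(0,1)$ and put

$$
A=C^2/\Delta^2,\qquad N=\lceil A\rceil,\qquad s_0=\lceil\theta A\log A/4\rceil,\qquad x=2\Delta s_0.
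$$

Draw $S$ uniformly from $\{s_0+1,\dots,s_0+N\}$. Define the returns of arm 1 through

$$
s(\mu_1-\hat\mu_{1s})=x\big(1-|s-S|/J\big)_+.
$$

For unrestricted returns, take $J=1$. For returns in $[0,1]$, take $J=\lceil2x\rceil$ and $\theta<1/2$. In the latter case, the right side changes by at most $1/2$ per step, as required. In both cases $J=o(s_0)$.

Conditions (U) and (Y) are immediate. The event in (L) is empty unless $s>s_0-J$ and $\varepsilon\le x/s$. For such $s$ and $\varepsilon$,

$$
\frac{s\varepsilon^2}{C^2}\le\frac{x^2}{C^2(s_0-J)}=(\theta+o(1))\log A.
$$

The event has probability at most $2J/N$. This is $A^{-1+o(1)}$ in the unrestricted case and $A^{-1/2+o(1)}$ in the bounded case. Hence (L) holds for all small $\Delta$.

Let $n_0=\lfloor\Delta^2(s_0-N)^2/P_1^2\rfloor$. If arm 1 has count $S$ in a round $t\le n_0$, then

$$
I_1(t)<\mu_1-\frac{x-\Delta(s_0-N)}S=\mu_1-\frac{\Delta(s_0+N)}S\le y.
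$$

Arm 1 therefore receives at most $S$ of the first $n_0$ visits, and

$$
T_2(n)\ge\min\{n,n_0\}-s_0-N.\tag{11}
$$

Now $n_0\sim\theta^2\Gamma(\Delta)$ and $s_0+N=o(n_0)$. Let $\theta\uparrow1$, or $\theta\uparrow1/2$ in the bounded case.

**(c)** Use the bounded construction with $\theta=1/4$ and $\Delta=\theta C^2\log n/(4P_1\sqrt n)$. Then $n_0\sim n$, and (11) gives $R_n\ge(1-o(1))n\Delta$. ∎

### Proof for Theorem 3

*Overestimation.* Put $b=\beta\sqrt{n/K}$. By a union bound, with probability at least $1-\delta/2$,

$$
\hat\mu_{is}^h\le\mu_i^h+\zeta+b/\sqrt s\quad\text{for all non-stored arms and }1\le s\le n.\tag{12}
$$

Define $z_h=\bar m^h-\frac1n\sum_iT_i^h\mu_i^h$. Then

$$
\bar m^h-V^h\le z_h,\qquad\rho=V^0-\bar m^0+z_0.\tag{13}
$$

Let $w_h=T^h_{l_h}/n$. On (12), Cauchy–Schwarz gives $z_k\le\zeta+\beta$ and, for $h<k$,

$$
z_h\le(1-w_h)\zeta+\beta\sqrt{1-w_h}+w_h\gamma(m^{h+1}-V^{h+1}).\tag{14}
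$$

Put $H_h=\sum_{u=0}^{k-h}\gamma^u$. Since $m^{h+1}=\bar m^{h+1}$, backward induction yields $z_h\le\zeta+\beta\sqrt{H_h}$. The inductive step uses

$$
\sqrt{1-w_h}+w_h\gamma\sqrt{H_{h+1}}\le\sqrt{1-w_h+w_h^2}\,\sqrt{1+\gamma^2H_{h+1}}\le\sqrt{H_h}.
$$

*Underestimation.* Put $\alpha_h=\Pi_h/\sqrt n+K/n$. At each state $h<k$, the winning index is at least $y^h$. Lemma C with $e_t=0$ gives, on every sample path,

$$
\bar m^h\ge y^h-\alpha_h.\tag{15}
$$

Iterating gives $\bar m^0\ge G-\Lambda/\sqrt n-KH/n$. Together with (13), this proves (a).

For (b), apply Lemma A to the anchor, with $d=1$ and $b^2=C^2\log(2n/\delta)$. Its hypothesis holds with probability at least $1-\delta/2$. The index of the anchor is also nonnegative. On this event, Lemma C applies at state $j$ with $v=V^j$, $e_1=1$ and $e_t=\min\{1,\eta_*/\sqrt{t-1}\}$ for $t\ge2$. Thus

$$
\bar m^j\ge V^j-\alpha_j-\bar e,\qquad\text{where}\quad \frac1n\sum_te_t\le\bar e:=\frac1n+\frac{2\eta_*}{\sqrt n}.\tag{16}
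$$

For $h<j$, we have $V^h=r^h+\gamma V^{h+1}$. Hence (15) gives $V^h-m^h\le\alpha_h+\gamma(V^{h+1}-m^{h+1})$. It follows that

$$
V^0-\bar m^0\le\sum_{h\le j}\gamma^h\alpha_h+\bar e\le\frac\Lambda{\sqrt n}+\frac{KH}n+\bar e,
$$

and (13) proves (b).

For (c), if $l_0$ is sub-optimal, label the anchor as arm 1. The hypotheses of Theorem 1 then hold at state 0. If $l_0$ is optimal, label it as arm 1. Then $j\ge1$, and the same recursion bounds $V^0-y^0=\gamma(V^1-m^1)$ by the right side of the last display. Taking $\delta=1/n$ gives the stated $\eta$.

Finally, repeat the overestimation argument with $b=x\sqrt{n/(KH)}$. Event (12) fails with probability at most $K(k+1)ne^{-b^2/C^2}$. When it holds, $y^0-\mu^0_{l_0}\le\gamma z_1\le b\sqrt{KH/n}=x$. ∎

### Proof for Theorem 4

Inequalities (13)–(16) do not depend on how $m^h$ is chosen.

On (12), each non-stored arm admitted in (10) has $Q_i^h\le V^h+\zeta+\sqrt2\beta$. Backward induction gives $m^h\le V^h+\zeta+\sqrt2\beta$ for all $h$. By (14) and Cauchy–Schwarz,

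$$
z_0\le\zeta+\beta\big(\sqrt{1-w_0}+\sqrt2\,w_0\big)\le\zeta+2\beta.
$$

Since $m^h\ge y^h$ for $h<k$, we have $y^0\ge G$. Equations (13) and (15) prove the first bound.

For the second bound, work also on the event used for (16). At state $j$, the arms with at least $n/(2K)$ visits hold at least $n/2$ visits in total. Applying Lemma C to this set shows that one of them has $Q_i^j\ge V^j-2\alpha-2\bar e$. The same lower bound holds for $m^j$.

If $j\ge1$, the inequalities $m^h\ge y^h$ give $y^0\ge V^0-2\alpha-2\bar e$. Then (15) gives $\bar m^0\ge V^0-3\alpha-2\bar e$. If $j=0$, this last inequality follows directly from (16). Apply (13). ∎

### Proof for Proposition 1

Let $T^h$ be the exit count at state $h$. Under (7), we have $y^{k-1}=\Delta$, $m^h=y^h(1-T^h/n)$, and $y^{h-1}=m^h$ for $1\le h<k$. In particular, $0\le y^h\le1$.

The last exit selection gives $y^hT^h\le p\sqrt n$. Hence $y^0\ge\Delta-kp/\sqrt n$, which proves the upper bound. Under (10), every $y^h$ equals $\Delta$, so $T\le p\sqrt n/\Delta$.

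For the lower bound, put $y_*=p\sqrt{n-1}/n$. The hypothesis implies $y_*>1/n$. Since $\sqrt{t-1}/t$ decreases for $t\ge2$, we have $p\sqrt{t-1}\ge y_*t$ for $2\le t\le n$. Thus $y^h<y_*$ forces $T^h\ge n-1$. For $h\ge1$, the inequality $T^h\ge n-1$ in turn forces $y^{h-1}\le1/n<y_*$.

Suppose that $T^0<n-1$. Then $T^h<n-1$ and $y^h\ge y_*$ for every $h<k$. At state $h$, let $t\ge2$ be the last round selecting continue, and let $s$ be the exit count before that round. We have $y^h(1+s)\ge p\sqrt{t-1}$ and $T^h=s+n-t$. Therefore

$$
y^h(T^h+1)\ge y_*t+y_*(n-t)=ny_*.
$$

So $y^h-m^h\ge y_*-1/n$. Summing over $h$ gives $\Delta\ge k(p\sqrt{n-1}-1)/n$, a contradiction. ∎

### Proof for Proposition 2

For ReZero, (15) gives $y^0\ge1-k(p/\sqrt n+2/n)\ge3/4$ when $k$ is large. If the exit count at state 0 is $T$, its last selection requires $1/2+p\sqrt n/T\ge3/4$. Hence $T\le4p\sqrt n$.

For AlphaZero, we follow Orseau and Munos (2024). Consider the first simulation that collects reward 1. If there is none, only the last paragraph below is needed. Let $N_h$ be the number of earlier simulations reaching state $h$, so that $N_k=0$. Put $x_k=0$.

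The first visit to a state selects exit, so $N_h\ge1$ for $h<k$. At state $h$, exit has mean $x_h$, while continue has mean at most $x_{h+1}=x_h-1/(2k)$. Since this simulation continues,

$$
\frac{p\sqrt{N_h}}{1+N_{h+1}}\ge\frac1{2k}+\frac{p\sqrt{N_h}}{1+N_h-N_{h+1}}.
$$

With $F=(2pk)^2$, this implies $N_h\ge2N_{h+1}$ and $N_h/F\ge(N_{h+1}/F)^2$. For large $k$ we have $q\le k$ and $F\ge1$. The first inequality gives $N_{k-q}\ge2^{q-1}\ge2F$. The second then gives $N_0\ge2^{2^{k-q}}\ge n$.

Thus none of the first $n$ simulations collects reward 1. Whenever one of them selects continue at state 0 with count $s$, we must have $p\sqrt n/(1+s)\ge1/(2k)$. The final count of continue is therefore at most $2pk\sqrt n$. ∎
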